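\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}

\title{Optimal Learning of Monotone Labelings\\ of Directed Graphs in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give polynomial-time algorithms, optimal up to a constant factor on every directed graph, for learning a binary labeling of the vertices that is monotone along the arcs. If the graph has $N$ monotone labelings, then $\Theta(\log N)$ membership queries are necessary and sufficient, and the optimal online mistake bound has the same order. This follows from a 1985 theorem of Linial and Saks. The strategies behind these bounds rely on counting labelings, however, and the best known guarantee in polynomial time was larger by up to a factor logarithmic in the number of vertices. Our online algorithm makes at most $6\ln N$ expected mistakes, has regret $O(\sqrt{T\ln N})$ on arbitrary sequences, and computes one minimum cut per trial. Our query algorithm identifies the labeling with at most $80\ln N$ queries with high probability. Both place exponential random rewards on the boundary of a labeling, and neither counts labelings. We also treat labelings with a nonzero directed cut, and online isotonic regression on an arbitrary partial order.
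\end{abstract}

\section{Introduction}
We study the prediction of binary labels on the vertices of a known directed graph. An arc from $u$ to $v$ expresses the belief that if $u$ is positive then so is $v$. The \emph{cut} of a labeling is the total weight of the arcs that it violates, and a labeling that violates no arc is \emph{monotone}. For instance, the vertices may be loan applications, with an arc whenever one application is at least as good as another in every respect. We consider two models. In the \emph{online} model an adversary presents vertices one at a time, and the learner predicts each label before seeing it. In the \emph{query} model the learner chooses the vertices, and must identify the whole labeling from as few labels as possible.

Suppose that the graph has $n$ vertices and $N$ monotone labelings. The Halving algorithm makes at most $\log_2N$ mistakes. Linial and Saks~\cite{LS85a,LS85b} proved that some vertex always splits the remaining labelings into two parts of comparable size. It follows that Halving is optimal up to a constant factor on every graph, and that $O(\log N)$ queries suffice. Both strategies compare numbers of labelings, and no efficient way of doing so is known. Whether $O(\log N)$ queries can be achieved in polynomial time was investigated by Faigle, Lov\'asz, Schrader and Tur\'an~\cite{FLST86}, who solved special cases and gave evidence that the general problem might be hard. To our knowledge it has remained open, as has its online counterpart.

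We answer both questions affirmatively, with randomized algorithms. Theorem~\ref{thm:online} gives an efficient online learner with the guarantee of Randomized Weighted Majority over all $N$ labelings, except that $\ln N$ is replaced by $6\ln N$. Theorem~\ref{thm:query} gives an efficient learner that uses at most $80\ln N$ queries.

The algorithms replace the logarithm of the number of labelings by a potential that can be estimated by sampling. A monotone labeling is determined by its \emph{boundary}, which consists of its minimal positive and maximal negative vertices. We give every possible boundary element an independent exponential reward, and the potential is the expected reward of the best labeling. Three facts make this work. The best labeling is found by a minimum cut. The potential is $O(\ln N)$. Finally, each label of a labeling is forced by a single element of its boundary, and this implies that ruling out a likely label lowers the potential by a constant. For queries we need one more fact, an analogue of the Linial--Saks theorem for this potential (Proposition~\ref{prop:balanced}).

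After reviewing earlier work, we fix notation in Section~\ref{sec:prelim}. Sections~\ref{sec:online} and~\ref{sec:query} present the online and query algorithms. Section~\ref{sec:beyond} considers labelings with a nonzero cut, where our bound is optimal only up to a logarithmic factor, and real-valued labels. All proofs are in the appendices.

\subsection*{Related literature}
The query problem is also known as ideal identification, or searching in a partial order. Hansel~\cite{Hansel66} solved it for the Boolean cube. Efficient strategies with $O(\log N)$ queries are known for trees, series-parallel orders and interval orders~\cite{FLST86}, and for two-dimensional orders~\cite{Steiner87}. In general, computing $N$ is \#P-complete~\cite{PB83}, and approximating it is equivalent to approximately counting independent sets in bipartite graphs~\cite{DGGJ04}, for which we know of no efficient algorithm. Moreover, a procedure for finding the vertices promised by Linial and Saks can be turned into one for approximate counting~\cite{DMRT93}. Our algorithm does not need to find such vertices.

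The best efficient guarantee that we know for a general order is $O(d\log(2n/d))$, where $d$ is the size of the largest antichain. It is obtained, in either model, by binary search on each chain of a minimum chain partition. Bounds of this kind are used in crowd mining~\cite{AAM14} and in active monotone classification~\cite{Tao18}.

Online labeling of undirected graphs has been studied extensively, with mistake bounds in terms of the cut~\cite{HPW05,HLP08,FK08}. An efficient algorithm that is optimal up to a constant factor on every tree is given in~\cite{CGV09}, and efficient algorithms for another class of labelings defined by the graph are given in~\cite{BET24}.

Our online algorithm is an instance of Follow the Perturbed Leader, and the argument of shifting an exponential variable comes from Kalai and Vempala~\cite{KV05}. Perturbations that are shared among hypotheses through a small set of features are used in~\cite{SKS16,DHLSSV20,WHMA22}. Expected maxima of perturbed scores serve as surrogates for log-partition functions in~\cite{HJ12}. Our contributions are the choice of boundary features, which makes the maximization tractable while keeping the perturbation at the optimal size $O(\ln N)$, and the existence of a good query for the resulting potential.

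\section{Preliminaries}\label{sec:prelim}
Let $G=(V,E)$ be a directed graph with $n\ge1$ vertices and $m$ arcs. A labeling $h:V\to\{-1,+1\}$ is \emph{monotone} if $h(u)\le h(v)$ for every arc $(u,v)$. We write $\cH$ for the set of monotone labelings and $N:=|\cH|$. A monotone labeling is constant on each strongly connected component, so we contract these components and assume that $G$ is acyclic.

Write $u\preceq v$ if there is a directed path, possibly empty, from $u$ to $v$. Let $\up v:=\{u:u\succeq v\}$ and $\down v:=\{u:u\preceq v\}$. An \emph{antichain} is a set of pairwise incomparable vertices. Sending a monotone labeling to its set of minimal positive vertices is a bijection from $\cH$ to the antichains. Every subset of an antichain is an antichain, so
\begin{equation}\label{eq:width}
|A|\le\log_2N\qquad\text{for every antichain }A.
\end{equation}
The \emph{boundary} of $h\in\cH$ is
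\[
\partial h:=\{(a,+1):a\text{ is minimal in }h^{-1}(+1)\}\ \cup\ \{(a,-1):a\text{ is maximal in }h^{-1}(-1)\}.
\]
Distinct labelings have distinct boundaries, and $|\partial h|\le2\log_2N$. For a vector $w$ and a set $S$ of its coordinates, let $w(S):=\sum_{i\in S}w_i$. An \emph{exponential vector} has independent coordinates with density $e^{-x}$ on $[0,\infty)$. We put $x_+:=\max(x,0)$. Running times count arithmetic operations on reals.

We use the following theorem only for lower bounds.
\begin{theorem}[Linial and Saks~\cite{LS85b}]\label{thm:LS}
Let $\delta_0=(3-\log_25)/4>1/6$. Every finite nonempty partial order has an element that is positive in a fraction between $\delta_0$ and $1-\delta_0$ of its monotone labelings.
\end{theorem}
A positive label at $v$ determines the labels on $\up v$, and a negative label determines those on $\down v$. The labelings that remain possible correspond to the monotone labelings of the undetermined vertices, under the induced order. An adversary can therefore apply Theorem~\ref{thm:LS} at least $\log_6N$ times, whatever labels it reveals. So the Littlestone dimension~\cite{Lit88} of $\cH$ is at least $\log_6N$. Consequently every randomized learner makes at least $\frac12\log_6N$ expected mistakes on some realizable sequence, and has worst-case regret $\Omega(\sqrt{T\ln N})$ over $T\ge\log_2N$ trials~\cite{BPS09}. In the query model, a learner that succeeds with probability $1/2$ needs at least $\log_2N-1$ queries, by counting.

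\section{Online Prediction}\label{sec:online}
On trial $t=1,\dots,T$ the learner receives $v_t\in V$, predicts $\hat y_t\in\{-1,+1\}$, and then receives $y_t\in\{-1,+1\}$. Let $M$ be its number of mistakes, and let $L_t(h)$ be the number of trials $s\le t$ with $h(v_s)\ne y_s$. The sequence is \emph{realizable} if $L_T(h)=0$ for some $h\in\cH$. In Algorithm~\ref{alg:online}, the choice $\eta=\infty$ means that we maximize $w(\partial h)$ over the labelings consistent with the past trials.

\begin{algorithm}[h]
\caption{Predicting a monotone labeling.}\label{alg:online}
\begin{algorithmic}
\STATE \textbf{Parameter:} learning rate $\eta\in(0,\infty]$.
\FOR{$t=1,\dots,T$}
\STATE Receive $v_t\in V$.
\STATE Draw a fresh exponential vector $w$ indexed by $V\times\{-1,+1\}$.
\STATE Find $h_t\in\cH$ that maximizes $w(\partial h)-\eta L_{t-1}(h)$.
\STATE Predict $\hat y_t=h_t(v_t)$ and receive $y_t$.
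\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
Each trial of Algorithm~\ref{alg:online} takes one minimum cut computation, in a network with $O(n)$ nodes and $O(n+m)$ arcs. For every sequence, every $\eta\in(0,\infty)$ and every $h\in\cH$,
\begin{equation}\label{eq:online}
\E[M]\le\frac{\eta L_T(h)+6\ln N}{1-e^{-\eta}}.
\end{equation}
If the sequence is realizable and $\eta=\infty$, then $\E[M]\le6\ln N$.
\end{theorem}

Since $1-e^{-\eta}\ge\eta/(1+\eta)$, the choice $\eta=\sqrt{6\ln N/T}$ gives
\[
\E[M]-\min_{h\in\cH}L_T(h)\le2\sqrt{6T\ln N}+6\ln N.
\]
Up to a constant factor, this tuning needs only a constant-factor estimate of $\ln N$, which~\eqref{eq:estimate} below provides. By Section~\ref{sec:prelim}, the mistake bound and the regret bound are both optimal up to constant factors on every graph.

\section{Membership Queries}\label{sec:query}
For queries it suffices to reward one side of the boundary. Given $U\subseteq V$ and an exponential vector $w$ indexed by $U$, let $A_U$ be the antichain contained in $U$ that has the largest weight. It is almost surely unique. Define
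\[
\rho(U):=\E[w(A_U)],\qquad p_U^+(v):=\Pr[A_U\cap\up v\ne\emptyset],\qquad p_U^-(v):=\Pr[A_U\cap\down v\ne\emptyset].
\]
Algorithm~\ref{alg:query} maintains the set $U$ of undetermined vertices. We will show that a positive answer at $v$ lowers $\rho(U)$ by at least $p_U^+(v)$, and that a negative answer lowers it by at least $p_U^-(v)$. The next proposition says that some query makes progress in both cases.

\begin{proposition}\label{prop:balanced}
Every nonempty $U\subseteq V$ contains a vertex $v$ with $\min\{p_U^+(v),p_U^-(v)\}\ge1/18$.
\end{proposition}

\begin{algorithm}[h]
\caption{Identifying a monotone labeling by queries.}\label{alg:query}
\begin{algorithmic}
\STATE \textbf{Parameter:} confidence $\delta\in(0,1)$.
\STATE \textbf{Initialization:} $U\leftarrow V$ and $q\leftarrow\lceil\frac12\,360^2\ln(4n^2/\delta)\rceil$.
\WHILE{$U\ne\emptyset$}
\STATE Draw $q$ independent copies of $A_U$, and form the empirical estimates $\hat p^\pm(v)$ of $p_U^\pm(v)$.
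\STATE Query a vertex $v\in U$ that maximizes $\min\{\hat p^+(v),\hat p^-(v)\}$.
\STATE If $v$ is positive, label $\up v$ positive and set $U\leftarrow U\setminus\up v$.
\STATE Otherwise label $\down v$ negative and set $U\leftarrow U\setminus\down v$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:query}
For every target $h\in\cH$, Algorithm~\ref{alg:query} always outputs $h$, and it computes $O(\log(2n/\delta))$ minimum cuts per query. With probability at least $1-\delta$ it makes at most $80\ln N$ queries. Furthermore,
\begin{equation}\label{eq:estimate}
\tfrac1{13}\ln N\le\rho(V)\le4\ln N.
\end{equation}
\end{theorem}
The variable $w(A_V)$ has mean at least $1$ and second moment at most $2n^2$. Hence polynomially many samples estimate $\rho(V)$, and with it $\ln N$ and the Littlestone dimension, to within a constant factor.

\subsection{Comparison with chain partitions}
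Let $G$ consist of $n/d$ layers of $d$ vertices each, with all arcs from each layer to the next. Then $N=(n/d)(2^d-1)+1$. For $d=\log_2n$ the guarantee $d\log(2n/d)$ is of order $\log^2n$, whereas Theorems~\ref{thm:online} and~\ref{thm:query} give $O(\log n)$. On the $k\times k$ grid we have $N=\binom{2k}{k}$, and the two guarantees are of order $k\log k$ and $k$. Each of these graphs has a simple strategy of its own. Our algorithms attain the optimal order on all graphs at once.

\subsection{Minimum cuts of an undirected graph}
Suppose that some vertices of a weighted undirected graph have been labeled, and that the target has the smallest cut among all labelings that extend them, as in~\cite{BC01}. There may be exponentially many such labelings. They are exactly the extensions that are monotone on the residual graph of a maximum flow from the positive vertices to the negative ones~\cite{PQ80}. After the determined vertices are deleted, our algorithms apply with $N$ equal to the number of minimum cuts. They are again optimal up to constant factors.

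\section{Beyond Monotone Binary Labelings}\label{sec:beyond}
\subsection{Labelings with a nonzero cut}
Theorem~\ref{thm:online} tolerates wrong labels. We now consider wrong arcs. Let the acyclic graph $G$ have arc weights $c_{uv}\ge0$. For any $h:V\to\{-1,+1\}$, let $\cut(h)$ be the total weight of the arcs $(u,v)$ with $h(u)>h(v)$. Call a pair $(\lambda,B)$ of nonnegative numbers \emph{achievable} if some deterministic learner, of any running time, makes at most $\lambda\cut(h)+B$ mistakes for every $h$ and every sequence consistent with $h$.

\begin{proposition}\label{prop:cut}
There is a deterministic polynomial-time learner that, given $G$ and $\lambda$, makes at most
\[
4\,(\lambda\cut(h)+B)\log_2(2n)
\]
mistakes on every sequence consistent with $h$, for every $h$ and every $B$ such that $(\lambda,B)$ is achievable.
\end{proposition}
This learner is more elementary than Algorithm~\ref{alg:online}: it covers the graph by a flow and predicts by nearest neighbors along the flow paths. We have not been able to remove its logarithmic factor when the cut is nonzero, and we leave this as an open problem.

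\subsection{Isotonic regression}
Now let labels and predictions lie in $[0,1]$, with the square loss. For an integer $K\ge1$, let $\cH_K$ be the set of monotone maps from $V$ to $\{0,1/K,\dots,1\}$, and let $N_K:=|\cH_K|$. Kot{\l}owski, Koolen and Malek~\cite{KKM16} run exponential weights over $\cH_K$, and implement it by dynamic programming when the order is total. We obtain a guarantee of the same form efficiently for every partial order.

Let $G_K$ be the graph on $V\times\{1,\dots,K\}$ with arcs $(u,j)\to(v,j)$ for $(u,v)\in E$, and $(v,j+1)\to(v,j)$ for $j<K$. We identify $h\in\cH_K$ with the labeling of $G_K$ in which $(v,j)$ is positive exactly when $h(v)\ge j/K$. This is a bijection onto the monotone labelings of $G_K$, and we let $\partial h$ denote the boundary in $G_K$. On trial $t$, draw an exponential vector $w$ and maximize
\[
w(\partial h)-\frac1{72}\sum_{s<t}(h(v_s)-y_s)^2
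\]
over $\cH_K$. Do this twice independently, and let $\hat y_t$ be the average of the two values at $v_t$.

\begin{theorem}\label{thm:isotonic}
This algorithm computes two minimum cuts per trial, in a network of size $O(K(n+m))$. For every sequence and every monotone $f:V\to[0,1]$,
\[
\E\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(f(v_t)-y_t)^2\le432\ln N_K+\frac{T}{4K^2}.
\]
\end{theorem}
Since $N_K\le N^K$, the choice $K=\lceil(T/\ln N)^{1/3}\rceil$ gives regret $O(T^{1/3}(\ln N)^{2/3}+\ln N)$. For a total order on $T$ points this is the $O(T^{1/3}\log^{2/3}T)$ bound of~\cite{KKM16}.

\begin{thebibliography}{99}\small
\bibitem{LS85a} N. Linial and M. Saks. Searching ordered structures. \emph{J. Algorithms}, 6, 1985.
\bibitem{LS85b} N. Linial and M. Saks. Every poset has a central element. \emph{J. Combin. Theory Ser. A}, 40, 1985.
\bibitem{FLST86} U. Faigle, L. Lov\'asz, R. Schrader and Gy. Tur\'an. Searching in trees, series-parallel and interval orders. \emph{SIAM J. Comput.}, 15, 1986.
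\bibitem{Hansel66} G. Hansel. Sur le nombre des fonctions bool\'eennes monotones de $n$ variables. \emph{C. R. Acad. Sci. Paris}, 262, 1966.
\bibitem{Steiner87} G. Steiner. Searching in 2-dimensional partial orders. \emph{J. Algorithms}, 8, 1987.
\bibitem{PB83} J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. \emph{SIAM J. Comput.}, 12, 1983.
\bibitem{DGGJ04} M. Dyer, L. A. Goldberg, C. Greenhill and M. Jerrum. The relative complexity of approximate counting problems. \emph{Algorithmica}, 38, 2004.
\bibitem{DMRT93} D. Dubhashi, K. Mehlhorn, D. Ranjan and C. Thiel. Searching, sorting and randomised algorithms for central elements and ideal counting in posets. In \emph{FSTTCS}, 1993.
\bibitem{AAM14} A. Amarilli, Y. Amsterdamer and T. Milo. On the complexity of mining itemsets from the crowd using taxonomies. In \emph{ICDT}, 2014.
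\bibitem{Tao18} Y. Tao. Entity matching with active monotone classification. In \emph{PODS}, 2018.
\bibitem{HPW05} M. Herbster, M. Pontil and L. Wainer. Online learning over graphs. In \emph{ICML}, 2005.
\bibitem{HLP08} M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. In \emph{NIPS}, 2008.
\bibitem{FK08} J. Fakcharoenphol and B. Kijsirikul. Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv:0809.2075, 2008.
\bibitem{CGV09} N. Cesa-Bianchi, C. Gentile and F. Vitale. Fast and optimal prediction on a labeled tree. In \emph{COLT}, 2009.
\bibitem{BET24} M. Bressan, E. Esposito and M. Thiessen. Efficient algorithms for learning monophonic halfspaces in graphs. arXiv:2405.00853, 2024.
\bibitem{KV05} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71, 2005.
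\bibitem{SKS16} V. Syrgkanis, A. Krishnamurthy and R. Schapire. Efficient algorithms for adversarial contextual learning. In \emph{ICML}, 2016.
\bibitem{DHLSSV20} M. Dud\'ik, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis and J. Wortman Vaughan. Oracle-efficient online learning and auction design. \emph{J. ACM}, 67, 2020.
\bibitem{WHMA22} G. Wang, Z. Hu, V. Muthukumar and J. Abernethy. Adaptive oracle-efficient online learning. In \emph{NeurIPS}, 2022.
\bibitem{HJ12} T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In \emph{ICML}, 2012.
\bibitem{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{BPS09} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem{BC01} A. Blum and S. Chawla. Learning from labeled and unlabeled data using graph mincuts. In \emph{ICML}, 2001.
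\bibitem{PQ80} J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. \emph{Math. Programming Study}, 13, 1980.
\bibitem{KKM16} W. Kot{\l}owski, W. M. Koolen and A. Malek. Online isotonic regression. In \emph{COLT}, 2016.
\bibitem{Picard76} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science}, 22, 1976.
\bibitem{Hoffman60} A. J. Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. \emph{Proc. Sympos. Appl. Math.}, 10, 1960.
\bibitem{ALT15} J. Abernethy, C. Lee and A. Tewari. Fighting bandits with a new kind of smoothness. In \emph{NIPS}, 2015.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:online}}
We first prove three lemmas, which are also used in the later appendices, and then derive the mistake bounds.

\subsection{Preliminaries for the proof}
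\begin{lemma}\label{lem:compute}
Let $w\ge0$ be indexed by $V\times\{-1,+1\}$, and let $g_v:\{-1,+1\}\to\mathbb R$ be arbitrary for each $v\in V$. A maximizer of $w(\partial h)-\sum_vg_v(h(v))$ over $\cH$ can be found by one minimum cut computation, in a network with $O(n)$ nodes and $O(n+m)$ arcs. The same holds if some labels are prescribed.
\end{lemma}
\begin{proof}
Introduce variables $x_v,\alpha_v,\beta_v\in\{0,1\}$. For each arc $(u,v)$ impose
\[
x_u\le x_v,\qquad x_u\le\alpha_v,\qquad\beta_u\le x_v.
\]
Maximize
\[
\sum_v\Big(w_{(v,+1)}(x_v-\alpha_v)+w_{(v,-1)}(\beta_v-x_v)-g_v(2x_v-1)\Big).
\]
The first constraints say that $h=2x-1$ is monotone. Fix such an $x$. Since $w\ge0$, it is optimal to set $\alpha_v=1$ exactly when $v$ has a positive in-neighbor, and $\beta_v=0$ exactly when $v$ has a negative out-neighbor. By monotonicity, $x_v-\alpha_v$ is then $1$ if $v$ is a minimal positive vertex and $0$ otherwise. Likewise, $\beta_v-x_v$ is the indicator that $v$ is a maximal negative vertex. So this program is equivalent to the one in the statement.

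Its objective is affine in the binary variables, and each constraint is an implication between two of them. It is thus a maximum-weight closure problem with $3n$ nodes and $3m$ arcs, which is solved by one minimum cut~\cite{Picard76}. A prescribed label is an arc of infinite capacity from the source or to the sink.
\end{proof}

The next two lemmas concern a general setting. Let $\cF$ be a finite set, and let $w$ be an exponential vector. Each $h\in\cF$ has a set $S(h)$ of coordinates of $w$ and a deterministic cost $c(h)\in\mathbb R$. The sets $S(h)$ are distinct. The \emph{score} of $h$ is $w(S(h))-c(h)$. Almost surely all scores are different, and we call the element with the highest score the \emph{leader}.

\begin{lemma}\label{lem:max}
If $|S(h)|\le b$ for all $h\in\cF$, then $\E\max_{h\in\cF}w(S(h))\le2\ln(2^b|\cF|)$.
\end{lemma}
\begin{proof}
Each coordinate satisfies $\E e^{w_i/2}=2$. By Jensen's inequality,
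\[
\exp\Big(\tfrac12\E\max_hw(S(h))\Big)\le\sum_h\E e^{w(S(h))/2}\le2^b|\cF|.\qedhere
\]
\end{proof}

\begin{definition}
A set $\cE\subseteq\cF$ is \emph{$r$-certified} if each $h\in\cE$ has a set $C(h)\subseteq S(h)$ with $|C(h)|\le r$ such that every $h'\in\cF$ with $C(h)\subseteq S(h')$ belongs to $\cE$. The \emph{lead} $\Delta(\cE)$ is the highest score in $\cE$ minus the highest score in $\cF\setminus\cE$, where the maximum over an empty set is $-\infty$.
\end{definition}
Note that $\Pr[\Delta(\cE)>0]$ is the probability that the leader lies in $\cE$.

\begin{lemma}\label{lem:shift}
If $\cE$ is $r$-certified, then for all $s\in\mathbb R$ and $\tau\ge0$,
\begin{equation}\label{eq:shift}
\Pr[\Delta(\cE)>s+\tau]\ge e^{-r\tau}\Pr[\Delta(\cE)>s].
\end{equation}
In particular, if $r=1$ and $\eta\in(0,\infty]$, then
\begin{equation}\label{eq:drop}
\E\min\{\Delta(\cE)_+,\eta\}\ge(1-e^{-\eta})\Pr[\Delta(\cE)>0].
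\end{equation}
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:shift} is trivial if $\cE$ is empty or equal to $\cF$, so assume otherwise. For $h\in\cE$, let $\Omega_h(s)$ be the set of vectors $w\ge0$ for which $h$ is the unique best element of $\cE$ and $\Delta(\cE)>s$. These sets are disjoint, and up to a null set their union is the event $\{\Delta(\cE)>s\}$.

Take $w\in\Omega_h(s)$ and add $\tau$ to each coordinate in $C(h)$. The score of $h$ rises by $\tau|C(h)|$, and no score rises by more. An element outside $\cE$ misses a coordinate of $C(h)$, so its score rises by at most $\tau(|C(h)|-1)$. Hence this translation maps $\Omega_h(s)$ into $\Omega_h(s+\tau)$. It multiplies the density by $e^{-\tau|C(h)|}\ge e^{-r\tau}$, so $\Pr[\Omega_h(s+\tau)]\ge e^{-r\tau}\Pr[\Omega_h(s)]$. Summing over $h\in\cE$ gives~\eqref{eq:shift}.

The left side of~\eqref{eq:drop} equals $\int_0^\eta\Pr[\Delta(\cE)>\tau]\,d\tau$. Now apply~\eqref{eq:shift} with $s=0$.
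\end{proof}

We apply these lemmas with $\cF\subseteq\cH$ and $S(h)=\partial h$. The key observation is that, for each vertex $v$ and each sign $y$,
\begin{equation}\label{eq:cert}
\{h\in\cF:h(v)=y\}\ \text{ is $1$-certified.}
\end{equation}
Indeed, if $h(v)=+1$, then some minimal positive vertex $a$ of $h$ satisfies $a\preceq v$. Take $C(h)=\{(a,+1)\}$. Every monotone $h'$ with $(a,+1)\in\partial h'$ is positive at $a$, and hence at $v$. The case $h(v)=-1$ is symmetric.

\subsection{Proof of the mistake bounds}
The loss $L_{t-1}(h)$ is a sum of functions of single labels, so the claim about computation follows from Lemma~\ref{lem:compute}.

Let $\eta<\infty$, and define
\[
\Phi_t:=\E\max_{h\in\cH}\big(w(\partial h)-\eta L_t(h)\big).
\]
Lemma~\ref{lem:max} with $b=2\log_2N$ gives $\Phi_0\le6\ln N$. Since $w\ge0$, we have $\Phi_T\ge-\eta L_T(h)$ for every $h\in\cH$.

Fix a trial $t$. Use the costs $c(h)=\eta L_{t-1}(h)$, and let $\cE_t:=\{h:h(v_t)\ne y_t\}$. The algorithm errs exactly when the leader lies in $\cE_t$. Passing from $L_{t-1}$ to $L_t$ lowers every score in $\cE_t$ by $\eta$ and leaves the other scores unchanged. The highest score therefore falls by $\min\{\Delta(\cE_t)_+,\eta\}$. By~\eqref{eq:cert} and~\eqref{eq:drop},
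\[
\Phi_{t-1}-\Phi_t\ge(1-e^{-\eta})\Pr[\hat y_t\ne y_t].
\]
Summing over $t$ gives $(1-e^{-\eta})\E[M]\le\Phi_0-\Phi_T$, which proves~\eqref{eq:online}.

In the realizable case with $\eta=\infty$, let $\Phi_t$ be the expected maximum of $w(\partial h)$ over the labelings with $L_t(h)=0$. On trial $t$, take $\cF=\{h\in\cH:L_{t-1}(h)=0\}$ with zero costs. Removing the labelings that err on this trial lowers the highest score by $\Delta(\cE_t\cap\cF)_+$. So $\Phi_{t-1}-\Phi_t\ge\Pr[\hat y_t\ne y_t]$, and $\Phi_T\ge0$ gives $\E[M]\le6\ln N$. \hfill$\blacksquare$

\section{Proofs for Section~\ref{sec:query}}
\subsection{Proof of Proposition~\ref{prop:balanced}}
Write $A=A_U$ and $\rho=\rho(U)>0$. Define
\[
U^+:=\{v\in U:p_U^+(v)<1/18\},\qquad U^-:=\{v\in U:p_U^-(v)<1/18\}.
\]
We claim that
\begin{equation}\label{eq:half}
\E[w(A\cap U^+)]<\rho/2\qquad\text{and}\qquad\E[w(A\cap U^-)]<\rho/2.
\end{equation}
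Since $\E[w(A)]=\rho$, this implies $U^+\cup U^-\ne U$, which is the proposition. We prove the first inequality. The second follows by reversing all arcs. The idea is that independent copies of $A\cap U^+$ rarely interfere with each other, so they can be merged into a much heavier antichain.

Let $(w^1,A^1),\dots,(w^{10},A^{10})$ be independent copies of $(w,A)$. Define
\[
D^i:=\{a\in A^i\cap U^+:\ A^j\cap\up a=\emptyset\text{ for all }j\ne i\}.
\]
If $a\in D^i$ and $a'\in D^j$ with $i\ne j$, then $a'\notin\up a$ and $a\notin\up a'$. Hence the sets $D^i$ are disjoint, and their union is an antichain in $U$. Put $\bar w_v:=\max_iw^i_v$. Then
\begin{equation}\label{eq:merge}
\sum_{i=1}^{10}w^i(D^i)\le\max_{A'}\bar w(A'),
\end{equation}
where $A'$ ranges over the antichains in $U$.

We take expectations on both sides. Given $(w^i,A^i)$, an element $a\in A^i\cap U^+$ belongs to $D^i$ with probability $(1-p_U^+(a))^9\ge(17/18)^9$. The left side of~\eqref{eq:merge} thus has expectation at least
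\[
10\,(17/18)^9\,\E[w(A\cap U^+)]\ge5.97\,\E[w(A\cap U^+)].
\]
By memorylessness, the maximum of ten independent exponential variables is distributed as $\sum_{i=1}^{10}\xi_i/i$, where the $\xi_i$ are independent and exponential. So the vector $\bar w$ has the same distribution as $\sum_{i=1}^{10}w^i/i$. The maximum of a sum is at most the sum of the maxima, and therefore
\[
\E\max_{A'}\bar w(A')\le\sum_{i=1}^{10}\frac{\rho}{i}\le2.93\,\rho.
\]
Since $2.93/5.97<1/2$, inequality~\eqref{eq:half} follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:query}}
Every label assigned by the algorithm is implied by an answer and monotonicity. Each query removes at least one vertex from $U$. So the algorithm stops after at most $n$ queries and outputs the target.

To sample $A_U$, apply Lemma~\ref{lem:compute} with $g_v=0$, with an exponential weight on $(v,+1)$ for each $v\in U$, and with weight zero elsewhere. Every antichain is the set of minimal positive vertices of some labeling. Hence the minimal positive vertices of the maximizer that lie in $U$ form $A_U$.

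Next we bound the progress of a query. Let $\cF$ be the set of antichains in $U$, with $S(A)=A$ and zero costs. For $D\subseteq V$, the set $\cE$ of antichains that meet $D$ is $1$-certified, by any one element of $A\cap D$. The antichains outside $\cE$ are those contained in $U\setminus D$. So~\eqref{eq:drop} with $\eta=\infty$ gives
\begin{equation}\label{eq:progress}
\rho(U)-\rho(U\setminus D)=\E[\Delta(\cE)_+]\ge\Pr[A_U\cap D\ne\emptyset].
\end{equation}
Taking $D=\up v$ and $D=\down v$, we see that a query at $v$ lowers $\rho(U)$ by at least $\min\{p_U^+(v),p_U^-(v)\}$.

The algorithm forms at most $2n^2$ estimates. By Hoeffding's inequality, conditionally on the earlier iterations, each is in error by more than $1/360$ with probability at most $2\exp(-2q/360^2)\le\delta/(2n^2)$. So with probability at least $1-\delta$ none is. In that case, by Proposition~\ref{prop:balanced}, every queried vertex satisfies
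\[
\min\{p_U^+(v),p_U^-(v)\}\ge\frac1{18}-\frac2{360}=\frac1{20}.
\]
Since $\rho$ is nonnegative, there are at most $20\rho(V)$ queries. Lemma~\ref{lem:max} and~\eqref{eq:width} give $\rho(V)\le2\ln(N\cdot N)=4\ln N$. This proves the query bound and the upper bound in~\eqref{eq:estimate}.

Finally, consider the deterministic strategy that always queries a vertex given by Proposition~\ref{prop:balanced}. By~\eqref{eq:progress}, it identifies each of the $N$ labelings with at most $18\rho(V)$ binary answers. Hence $\log_2N\le18\rho(V)$. As $18\ln2<13$, the lower bound in~\eqref{eq:estimate} follows. \hfill$\blacksquare$

\section{Proofs for Section~\ref{sec:beyond}}
\subsection{Proof of Proposition~\ref{prop:cut}}
Build a network with nodes $s$, $s'$ and $v_{\rm in},v_{\rm out}$ for each $v\in V$. Its arcs are as follows.
\begin{itemize}
\item For each $v$, an arc $v_{\rm in}\to v_{\rm out}$ with lower bound $1$ and infinite capacity.
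\item For each $v$, arcs $s\to v_{\rm in}$ and $v_{\rm out}\to s'$ with infinite capacity.
\item For each $(u,v)\in E$, an arc $u_{\rm out}\to v_{\rm in}$ with capacity $\lambda c_{uv}$.
\item An arc $s'\to s$ with capacity $B$.
\end{itemize}
All other lower bounds are zero.

\begin{lemma}\label{lem:flow}
If $(\lambda,B)$ is achievable, then this network has a feasible circulation.
\end{lemma}
\begin{proof}
By Hoffman's theorem~\cite{Hoffman60}, it suffices to show that for each node set $X$, the total lower bound of the arcs entering $X$ is at most the total capacity of the arcs leaving $X$. The former equals $|Z|$, where $Z:=\{v:v_{\rm in}\notin X,\ v_{\rm out}\in X\}$. We may assume that $Z\ne\emptyset$ and that no arc of infinite capacity leaves $X$. Then $s'\in X$ and $s\notin X$. So the capacity leaving $X$ is $B+\kappa$, where $\kappa$ is the contribution of the arcs that come from $E$.

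Each vertex outside $Z$ has either both or neither of its nodes in $X$. Label it $+1$ in the first case and $-1$ in the second, and label $Z$ arbitrarily. If the resulting labeling $h$ violates $(u,v)$, then $u_{\rm out}\in X$ and $v_{\rm in}\notin X$. Hence $\lambda\cut(h)\le\kappa$ for every labeling of $Z$. An adversary can make any deterministic learner err on all of $Z$, so achievability gives $|Z|\le\kappa+B$.
\end{proof}

The learner finds, by linear programming, a circulation for the least capacity of $s'\to s$ that admits one. This capacity is at most $B$. Since $G$ is acyclic, every cycle of the network passes through $s'\to s$. The circulation therefore decomposes into $O(n+m)$ directed paths $P$ of $G$, with weights $\omega_P>0$ such that
\[
\sum_P\omega_P\le B,\qquad\sum_{P\ni v}\omega_P\ge1,\qquad\sum_{P\ni(u,v)}\omega_P\le\lambda c_{uv}.
\]
On trial $t$, each path through $v_t$ predicts the label of the nearest previously seen vertex on that path, or $+1$ if there is none. The learner follows the weighted majority. On each of its mistakes, paths of total weight at least $1/2$ also err.

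We bound the mistakes of one path by the usual argument for nearest neighbors on a line~\cite{HLP08}. Suppose that $h$ violates $k_P$ arcs of $P$. Then at most $2k_P+1$ arcs of $P$ join different labels. Define the \emph{gap} of such an arc as the distance between the nearest seen vertices on its two sides, or $\infty$ if one side has none. Gaps never increase.

Apart from the first prediction of $P$, every mistake has such an arc between $v_t$ and its nearest seen vertex. After the trial, the gap of that arc is at most $n$, and at most half of its previous value. Gaps are at least $1$, so this happens at most $\log_2(2n)$ times per arc. Thus the learner makes at most
\[
2\sum_P\omega_P\big(1+(2k_P+1)\log_2(2n)\big)\le2B+2\big(2\lambda\cut(h)+B\big)\log_2(2n)
\]
mistakes, which is at most the stated bound. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:isotonic}}
We need a second-order consequence of Lemma~\ref{lem:shift}. It is similar in role to the differential consistency condition of~\cite{ALT15}.

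\begin{lemma}\label{lem:second}
Let $\cF$ be partitioned into at least two nonempty $2$-certified sets $\cE_a$. Let $Y_a$ be the highest score in $\cE_a$, and let $p_a$ be the probability that the leader lies in $\cE_a$. If $|\theta_a|\le1/4$ for all $a$, then
\[
\E\max_a(Y_a+\theta_a)\le\E\max_aY_a+\sum_ap_a\theta_a+9\sum_ap_a\theta_a^2.
\]
\end{lemma}
\begin{proof}
Let $a^*$ maximize $Y_a$, let $b$ maximize $Y_a+\theta_a$, and write $\Delta_a=\Delta(\cE_a)$. We claim that
\begin{equation}\label{eq:swap}
(Y_b+\theta_b)-(Y_{a^*}+\theta_{a^*})\le\sum_a\big(2|\theta_a|-|\Delta_a|\big)_+.
\end{equation}
This is clear if $b=a^*$. Otherwise put $g=Y_{a^*}-Y_b\ge0$. The left side is at most $2\max\{|\theta_{a^*}|,|\theta_b|\}-g$. Since $|\Delta_b|=g$ and $|\Delta_{a^*}|\le g$, the claim follows.

By~\eqref{eq:shift} with $r=2$, we have $\Pr[\Delta_a>-\tau]\le e^{2\tau}p_a$ and $\Pr[\Delta_a>\tau]\ge e^{-2\tau}p_a$ for $\tau\ge0$. Hence
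\[
\E\big(2|\theta_a|-|\Delta_a|\big)_+=\int_0^{2|\theta_a|}\Pr[|\Delta_a|<\tau]\,d\tau\le p_a\big(\cosh(4\theta_a)-1\big)\le9p_a\theta_a^2,
\]
where the last step uses $\cosh x-1\le0.55x^2$ for $|x|\le1$. Now take expectations in~\eqref{eq:swap}, noting that $\E\theta_{a^*}=\sum_ap_a\theta_a$.
\end{proof}

Every function $\ell$ of $h(v)$ can be written as
\[
\ell(h(v))=\ell(0)+\sum_{j\ge1:\ h(v)\ge j/K}\Big(\ell\big(\tfrac jK\big)-\ell\big(\tfrac{j-1}K\big)\Big).
\]
So the cumulative square loss is a sum of functions of single labels of $G_K$, and Lemma~\ref{lem:compute} applied to $G_K$ gives the claim about computation.

Let $\eta=1/72$ and $\ell_t(a)=(a-y_t)^2$, and define
\[
\Phi_t:=\E\max_{h\in\cH_K}\Big(w(\partial h)-\eta\sum_{s\le t}\ell_s(h(v_s))\Big).
\]
As before, $\Phi_0\le6\ln N_K$, and $\Phi_T\ge-\eta\sum_t\ell_t(h(v_t))$ for every $h\in\cH_K$.

On trial $t$, let $\cE_a:=\{h:h(v_t)=a\}$. Membership in $\cE_a$ is the conjunction of at most two label conditions in $G_K$, so $\cE_a$ is $2$-certified by~\eqref{eq:cert}. Let $\mu$ and $\sigma^2$ be the mean and variance of the leader's value at $v_t$, and set $\theta_a:=-\eta(\ell_t(a)-\ell_t(\mu))$. Then
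\[
|\theta_a|\le\eta,\qquad|\theta_a|\le2\eta|a-\mu|,\qquad\sum_ap_a\theta_a=-\eta\sigma^2.
\]
Lemma~\ref{lem:second} therefore gives
\[
\Phi_t-\Phi_{t-1}\le-\eta\ell_t(\mu)-\eta\sigma^2+36\eta^2\sigma^2=-\eta\big(\ell_t(\mu)+\sigma^2/2\big)=-\eta\,\E\ell_t(\hat y_t).
\]
The last equality holds because $\hat y_t$ has mean $\mu$ and variance $\sigma^2/2$. Summing over $t$, the expected regret against each $h\in\cH_K$ is at most $\Phi_0/\eta\le432\ln N_K$.

Finally, given a monotone $f:V\to[0,1]$, let $h(v):=\lfloor Kf(v)+\xi\rfloor/K$, with a single $\xi$ uniform on $[0,1)$. Then $h\in\cH_K$, and $h(v)$ has mean $f(v)$ and variance at most $1/(4K^2)$. So for some value of $\xi$, the total loss of $h$ exceeds that of $f$ by at most $T/(4K^2)$. \hfill$\blacksquare$

\end{document}
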